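# Injected features provably induce catastrophic overfitting in a sharp window

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training with the single-step attack FGSM can suddenly lose all its robustness, a failure known as catastrophic overfitting (CO). Ortiz-Jimenez et al. (2023) found experimentally that adding a class-dependent pattern to the images triggers CO, but only at intermediate strengths, and not when the images are made orthogonal to the pattern. We prove that this happens, and compute for which strengths, in a minimal network: a linear readout with a learned contrast normalization. The result needs no generative model. It covers every two-class dataset whose coarse content lies in a subspace $L$, whose classes overlap, and whose images carry a faint texture. For a small attack radius $\epsilon$, a pattern $v$ of strength $\beta$ induces CO in the window
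$$\frac{\epsilon}{\operatorname{dist}_\infty(v,L)}<\beta<\epsilon\,\frac{\|Pv\|_1}{\|Pv\|_2^2},$$
where $P$ projects onto $L^\perp$. Inside the window, robust accuracy stays on a plateau for a time $\Theta(1/\epsilon)$ and then falls permanently to zero within a time $O(1)$, while clean and FGSM accuracy reach one. Both endpoints are sharp on this time scale. For binary patterns, the window closes when the images are orthogonal to the pattern. The proof rests on a new implicit bias theorem: on robustly separable data, FGSM training of this network turns into standard training after finitely many iterations.

## 1 Introduction

Adversarial training (AT) fits a network to perturbed versions of its training images (Madry et al., 2018). Its cheapest form computes each perturbation from one gradient with the fast gradient sign method (FGSM; Goodfellow et al., 2015). This often works for a long time and then fails at once: accuracy against FGSM rises while true robust accuracy drops to zero (Wong et al., 2020).

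Ortiz-Jimenez et al. (2023) showed that the data can switch this failure on. They added a fixed pattern of strength $\beta$ to all images of each class. Weak patterns changed nothing and strong patterns gave robust networks, but patterns with $\beta\approx\epsilon$ caused CO at radii where the original data were safe. The effect disappeared when the images were projected orthogonally to the patterns. They conjectured that interaction between features drives up the curvature of the network, which breaks FGSM and frees the network to use non-robust features.

These experiments leave a puzzle. The pattern only adds information about the label, and training never differentiates through the attack. Why should gradient descent disable its own adversary, and why should the damage be confined to a bounded range of $\beta$? We answer both questions in a model whose training can be followed from initialization. The answer is:

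*An injected feature induces catastrophic overfitting when it is strong enough to make the data robustly separable, but too weak to make the standard maximum-margin classifier robust.*

Our contributions are the following.

(i) We determine the three regimes of induced CO, with thresholds in closed form, at arbitrarily small radii. We also prove that the collapse is abrupt and permanent.

(ii) We prove that robust separability, the usual hypothesis for the success of AT, makes FGSM training of this network revert to the implicit bias of standard training.

(iii) We identify the interaction that opens the window, and we account for the effects of orthogonal projection, low-pass filtering and stronger attacks.

**Outline.** Section 2 introduces the model and earlier work. Section 3 states the main theorem and Section 4 the implicit bias theorem. Section 5 treats curvature and interaction. Section 6 summarizes the mechanism and its limits, and Section 7 discusses prevention. The proofs are in the appendices.

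## 2 Preliminaries and related work

We use labels $y\in\{\pm1\}$, the logistic loss $\ell(m)=\log(1+e^{-m})$, and $\ell_\infty$ attacks of radius $\epsilon$. The norm $\|\cdot\|$ is Euclidean. A sample is *robust* for $f$ if $yf(x+\delta)>0$ for all $\|\delta\|_\infty\le\epsilon$. FGSM uses the perturbation $\delta=\epsilon\operatorname{sign}\nabla_x\ell(yf(x))$, where $\operatorname{sign}(0)$ is an arbitrary element of $\{\pm1\}$. Accuracies refer to the training set unless stated otherwise.

Tramèr et al. (2018) observed that single-step training has degenerate minima at which the attack is ineffective. Andriushchenko and Flammarion (2020) and Kim et al. (2021) linked CO to a loss of local linearity. The former also traced it, in a one-layer convolutional network, to a filter that amplifies high frequencies, which motivates our model. Later empirical accounts invoke self-fitting (He et al., 2023), backdoors (Zhao et al., 2026) and weight drift (Pan, 2026). Pan describes the final state as training on effectively clean data, and Theorem 4.2 proves a statement of this kind.

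On the theoretical side, AT of a linear model on robustly separable data finds a robust classifier (Charles et al., 2019) and converges to the robust maximum-margin direction (Li et al., 2020; Feng and Paudice, 2026). Standard training converges to the Euclidean maximum-margin direction (Soudry et al., 2018), and a Euclidean bias can be badly matched to $\ell_\infty$ attacks (Tsilivis et al., 2024). Li and Li (2025) prove that a one-step method succeeds on patch data with orthogonal features. Tao et al. (2022) show that perturbing the training set can reduce robustness on unperturbed test data; in our setting the network fails on the data it is trained on. We know of no earlier proof that injection induces CO, and no formula for the strengths at which it does.

**The network.** An image has $k$ pairs of adjacent pixels, with values $(\bar x_j+\xi_j,\ \bar x_j-\xi_j)$. We call $\bar x\in\mathbb R^k$ its *coarse part* and $\xi\in\mathbb R^k$ its *texture*. The network pools the image, applies a linear readout, and divides by the local contrast:
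$$f_{w,c}(x)=\frac{\langle w,\bar x\rangle}{\sqrt{c^2+\|\xi\|^2}}.\tag{1}$$
Both $w$ and the stabilizer $c$ are trained, starting from $w=0$ and $c=1$. Divisive normalization with a learned stabilizer appears, for example, in Ballé et al. (2016) and Singh and Krishnan (2020). With faint textures the network starts out almost linear, so any substantial curvature has to be learned.

**Training.** One iteration of FGSM-AT computes the FGSM examples at the current parameters. It then follows the gradient flow of their average loss for a time $h$, keeping the examples fixed. We write $t$ for the total elapsed time. Thus $h$ plays the role of a small learning rate.

## 3 Provably inducing catastrophic overfitting

**The injected dataset.** Let $(\bar x_i,\xi_i,y_i)_{i\le n}$ be the original data. Set $u_i=y_i\bar x_i$ and $L=\operatorname{span}(u_1,\dots,u_n)\neq\{0\}$. We make two assumptions.

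- **(A1) The classes overlap.** For every nonzero $\omega\in L$, some $i$ has $\langle\omega,u_i\rangle<0$.
- **(A2) The texture is faint but present.** For constants $\tau\in(0,1]$ and $\kappa\in(0,\frac12]$, and with $\gamma=\kappa\epsilon$, we have $\tau\gamma\le|\xi_{ij}|\le\gamma$ for all $i,j$.

Assumption (A1) is the usual condition for logistic regression to have a solution. It makes $\mathcal L_0(\omega)=\frac1n\sum_i\ell(\langle\omega,u_i\rangle)$ coercive on $L$, where it is also strictly convex. Let $\omega^*\in L$ be the minimizer. Its accuracy $R_0$, the fraction of samples with $\langle\omega^*,u_i\rangle>0$, is our baseline.

Following Ortiz-Jimenez et al. (2023, Appendix A), we fix a pattern $v\in\mathbb R^k\setminus L$ and replace $\bar x_i$ by $\bar x_i+\beta y_iv$. Let $P$ be the orthogonal projection onto $L^\perp$, put $p=Pv$, and define
$$b_-=\frac1{\operatorname{dist}_\infty(v,L)},\qquad b_+=\frac{\|p\|_1}{\|p\|^2}.\tag{2}$$
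We always have $b_-\le b_+$ (Proposition 5.1).

**Theorem 3.1 (The window of induced CO).** *Fix $u_1,\dots,u_n$ satisfying (A1), a pattern $v\notin L$, a constant $\tau$, and a ratio $b\ge0$ different from $b_-$ and $b_+$. For every sufficiently small $\kappa>0$ there is a constant $C$ with the following property. For all $\epsilon\le1/C$, all textures satisfying (A2), and all sufficiently small $h$, FGSM-AT on the dataset injected with $\beta=b\epsilon$ behaves as follows.*

*(i) If $b<b_-$, then the robust accuracy is at least $R_0$, and $c\ge1/C$, for all $t\in[C,\ 1/(C\epsilon^2)]$.*

*(ii) If $b>b_-$, there is a time $T\in[1/(C\epsilon),\ C/\epsilon]$ such that:*

- *On $[0,T]$, the robust accuracy is at least $R_0$ outside a set of times of measure at most $C$.*
- *For all $t\ge T$, we have $c\le\gamma$, FGSM changes only the texture, and the clean and FGSM accuracies equal $1$.*
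- *For all $t\ge T+C$, the robust accuracy equals $0$ if $b<b_+$ and equals $1$ if $b>b_+$. In both cases, exchanging the patterns of the two classes makes the clean accuracy $0$.*

The constant $C$ depends on neither $\epsilon$ nor $h$. The collapse therefore occupies a fraction $O(\epsilon)$ of the training time that precedes it.

**The three regimes.** At any training time $t$ with $\epsilon^{-1}\ll t\ll\epsilon^{-2}$, the theorem gives:

| Strength | Clean accuracy | FGSM accuracy | Robust accuracy |
|---|---|---|---|
| $0\le\beta<b_-\epsilon$ | $\ge R_0$ | $\ge R_0$ | $\ge R_0$ |
| $b_-\epsilon<\beta<b_+\epsilon$ | $1$ | $1$ | $0$ |
| $\beta>b_+\epsilon$ | $1$ | $1$ | $1$ |

In the last two rows, the clean and robust accuracies also hold for unseen injected images whose original coarse part lies in $L$ and has norm at most $\max_i\|u_i\|$ (see (C.1)).

**An example.** Let $v=(1,1,1)$ and $u_i=\pm(2,1,0)$, with a plus sign for 90% of the samples. Then $R_0=0.9$, $p=(-\frac15,\frac25,1)$, $b_-=1$ and $b_+=\frac43$. An injection with $\epsilon<\beta<\frac43\epsilon$ raises the best attainable robust accuracy to 100%, reached by $w=(0,0,1)$. It lowers the robust accuracy of FGSM-AT from 90% to zero.

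## 4 FGSM training turns into standard training

We now allow any dataset, injected or not, and write $a_i$ for $y_i$ times the coarse part of image $i$. For the injected data, $a_i=u_i+\beta v$. Define
$$\mu_i=\langle w,a_i\rangle,\qquad N_i^2=c^2+\|\xi_i\|^2,\qquad\theta_{ij}=\frac{|\mu_i|\,|\xi_{ij}|}{N_i^2}.$$
The denominator in (1) does not affect the prediction, so sample $i$ is robust exactly when $\mu_i>\epsilon\|w\|_1$. The denominator does affect the attack.

**Lemma 4.1.** *In each pair $j$, FGSM does one of two things. Either it moves the coarse coordinate by $\epsilon$ and lowers $\mu_i$ by $\epsilon|w_j|$, which requires $|w_j|\ge\theta_{ij}$. Or it moves the texture coordinate by $\epsilon$, which requires $|w_j|\le\theta_{ij}$. In the second case, if $\mu_i>0$, the texture coordinate moves away from zero.*

*Proof.* A perturbation of the pair is admissible when its coarse and texture components satisfy $|\bar\delta_j|+|\tilde\delta_j|\le\epsilon$. FGSM selects a corner of this set that minimizes the linearized change of $y_if$, which is $y_iw_j\bar\delta_j/N_i-\mu_i\xi_{ij}\tilde\delta_j/N_i^3$. The corners are $(\pm\epsilon,0)$ and $(0,\pm\epsilon)$. ∎

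So when $c$ is small, FGSM can spend its whole budget on lowering the confidence without touching the prediction. The next theorem says that training always gets there when the data are robustly separable. Let
$$\Gamma=\max_{\|w\|=1}\min_i\langle w,a_i\rangle$$
be the standard maximum margin, attained at $w^{\rm std}$.

**Theorem 4.2 (Implicit bias).** *Let $\epsilon\le1\le B$, and suppose that $\|a_i\|+\epsilon\sqrt k\le B$ for all $i$ and that $\Gamma\le G\epsilon$. Suppose the data are robustly separable: for some unit vector $w^\circ$ and some $r\in(0,1]$,*
$$\langle w^\circ,a_i\rangle-\epsilon\|w^\circ\|_1\ge r\epsilon\quad\text{for all }i.\tag{3}$$
*Assume (A2) with $\kappa\le r\tau^2/(150k^{3/2})$. There is $C=C(n,k,B,G,r,\tau,\kappa)$ such that, for all sufficiently small $h$, FGSM-AT has a time $T\le C/\epsilon$ with the following properties.*

*(i) For all $t\ge T$, we have $c\le\gamma$, all $\mu_i$ are positive, and FGSM changes only the texture.*

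*(ii) For all $t\ge T+C$, the direction $\hat w=w/\|w\|$ satisfies*
$$\min_i\langle\hat w,a_i\rangle\ge(1-5\kappa)\Gamma,\qquad\|\hat w-w^{\rm std}\|\le\sqrt{10\kappa}.$$

This theorem needs no subspace assumption, and it holds for every $\epsilon\le1$. For a linear model, hypothesis (3) guarantees that FGSM-AT finds a robust classifier. With one learned normalization constant, the same hypothesis guarantees that it ends near the classifier of standard training, whether or not that classifier is robust.

## 5 Geometry of induced CO

### 5.1 Curvature explodes in finite time

Along a unit texture direction orthogonal to $\xi_i$, the second derivative of $f$ is $-f/N_i^2$. Hence $1/N_i^2$ measures the curvature of the logit relative to its size. In Theorem 3.1 it stays bounded in regime (i), and it is at least $1/(2k\gamma^2)$ after time $T$.

The cause is an approximate conservation law. While $c\gg\epsilon$, the network is nearly invariant under a joint rescaling of $w$ and $c$, so $\|w\|^2+c^2$ is nearly constant. When $b>b_-$, the injected feature survives the attack and pushes $w$ into $L^\perp$ at a speed of order $\epsilon$. This growth is paid for by $c$, which is used up after a time of order $1/\epsilon$.

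### 5.2 Feature interaction opens the window

To exploit a pattern of size $\epsilon$, the readout must cancel the much larger image content, so it must lie close to $L^\perp$. The two thresholds compare the best such readout with the one that standard training selects.

**Proposition 5.1.** *Let $v\notin L$.*

*(a) We have*
$$b_-=\min\Big\{\frac{\|w\|_1}{\langle w,v\rangle}:\ w\in L^\perp,\ \langle w,v\rangle>0\Big\},\tag{4}$$
*and $b_+$ is the value of this ratio at $w=p$.*

*(b) If $\dim L\le k-2$, then $b_-<b_+$ for almost every $v$.*

*(c) Let $v\in\{\pm1\}^k$. If $v_jp_j\ge0$ for all $j$, and in particular if $v\perp L$, then $b_-=b_+=1$. Conversely, for almost every subspace $L$ of a given dimension at most $k-2$, we have $b_-<b_+$ whenever $v_jp_j<0$ for some $j$.*

For binary patterns, which are those of Ortiz-Jimenez et al. (2023), this makes the interaction conjecture precise. Generically, a window exists exactly when removing the component of $v$ along the data flips the sign of one of its pixels. Projecting the original images onto $v^\perp$ preserves (A1) and closes the window. Two regimes remain, separated at $\beta=\epsilon$, as in their experiment.

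## 6 The mechanism of induced CO

The proofs establish the following sequence of events.

(i) The network first fits the original features. It is nearly linear, and it is robust on the samples that logistic regression classifies correctly.

(ii) If $\beta>b_-\epsilon$, the attack cannot cancel the injected feature. Amplifying this feature drives the stabilizer down and the curvature up.

(iii) FGSM is diverted to the high-frequency texture and never returns.

(iv) With no effective adversary, the readout turns towards $Pv$. This direction is robust only if $\beta>b_+\epsilon$.

**How far does the result reach?** The theorem is general in the data but concerns one small architecture, two classes and full-batch training. We do not prove that deep networks follow the same route. The admissible texture amplitude decreases with $k$ and near the two thresholds, and our constants are large. Below $b_-$, we prove safety up to a time of order $\epsilon^{-2}$. This is far beyond the collapse time inside the window, but it is not forever. Finally, our window lies above $\epsilon$ for binary patterns. This agrees with the main CIFAR-10 setting of Ortiz-Jimenez et al. ($\beta=8/255$, $\epsilon=6/255$), but it does not explain the CO that they observe slightly below $\epsilon$ on CIFAR-100.

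## 7 Why prevention methods work

**Proposition 7.1.** *The following hold for the network (1) with $c>0$.*

*(a) Low-pass filtering. If the textures are set to zero, then FGSM accuracy equals robust accuracy for all $w$ and $c$.*

*(b) Multi-step attacks. Suppose $\|\xi\|_\infty\le\gamma$. Let $\delta$ be a first-order stationary point of the attack problem, such as a fixed point of projected gradient ascent. If $x+\delta$ is classified correctly, then $x$ is robust at radius $\epsilon-\gamma$.*

*(c) Training with the best corner. Assume (A2) and (3), and replace FGSM by the perturbation in $\{\pm\epsilon\}^{2k}$ with the largest loss. Then only $O(\log^2J)$ of the first $J$ iterations start with robust accuracy below $1$. The implied constant does not depend on $J$.*

Part (a) matches the low-pass experiment of Ortiz-Jimenez et al. at $\epsilon=8/255$. Part (b) shows that, up to the texture amplitude, the curvature that defeats one step cannot mislead a converged attack. Part (c) applies throughout the window. The collapse is therefore due neither to a lack of capacity nor to the use of corner perturbations, in agreement with Andriushchenko and Flammarion (2020).

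## 8 Concluding remarks

We have proved that an informative feature can induce catastrophic overfitting at arbitrarily small radii, and we have located the strengths at which it does. The two thresholds come from a linear program and a projection, and neither refers to the normalization that breaks the attack. This suggests testing whether their analogues predict induced CO in deep networks. Extending the proof to many classes and to learned filters remains open.

## References

- M. Andriushchenko, N. Flammarion. Understanding and improving fast adversarial training. NeurIPS, 2020.
- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- J. Ballé, V. Laparra, E. Simoncelli. Density modeling of images using a generalized normalization transformation. ICLR, 2016.
- Z. Charles, S. Rajput, S. Wright, D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv, 2019.
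- Y. Feng, A. Paudice. Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.
- I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015.
- Z. He et al. Investigating catastrophic overfitting in fast adversarial training: a self-fitting perspective. arXiv:2302.11963, 2023.
- H. Kim, W. Lee, J. Lee. Understanding catastrophic overfitting in single-step adversarial training. AAAI, 2021.
- B. Li, Y. Li. Adversarial training can provably improve robustness: theoretical analysis of feature learning process under structured data. ICLR, 2025.
- Y. Li, E. Fang, H. Xu, T. Zhao. Implicit bias of gradient descent based adversarial training on separable data. ICLR, 2020.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
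- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- G. Ortiz-Jimenez, P. de Jorge, A. Sanyal, A. Bibi, P. Dokania, P. Frossard, G. Rogez, P. Torr. Catastrophic overfitting can be induced with discriminative non-robust features. TMLR, 2023. arXiv:2206.08242.
- C. Pan. Catastrophic overfitting is weight drift the training loss cannot see. arXiv:2611.06082, 2026.
- S. Singh, S. Krishnan. Filter response normalization layer. CVPR, 2020.
- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- L. Tao et al. Can adversarial training be manipulated by non-robust features? NeurIPS, 2022.
- F. Tramèr et al. Ensemble adversarial training: attacks and defenses. ICLR, 2018.
- N. Tsilivis, N. Frank, N. Srebro, J. Kempe. The price of implicit bias in adversarially robust generalization. arXiv:2406.04981, 2024.
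- E. Wong, L. Rice, J. Z. Kolter. Fast is better than free: revisiting adversarial training. ICLR, 2020.
- M. Zhao, L. Zhang, T. Zheng, B. Wang, B. Yin. Unveiling the backdoor mechanism hidden behind catastrophic overfitting in fast adversarial training. arXiv:2604.24350, 2026.

## A The training dynamics

In Appendices A–C, constants $C$ and $O(\cdot)$ terms never depend on $\epsilon$, $h$ or $t$. The threshold for "sufficiently small $h$" may depend on $\epsilon$.

Any corner attack turns sample $i$ into a signed coarse part $z_i=a_i-\epsilon s_i$, with $s_i\in\{0,\pm1\}^k$, and a texture $\xi_i'$. Both are constant during an iteration. Let $A_i$ be the support of $s_i$, and set
$$\nu_i=\langle w,z_i\rangle,\qquad M_i^2=c^2+\|\xi_i'\|^2,\qquad m_i=\frac{\nu_i}{M_i},\qquad q_i=\frac1{1+e^{m_i}},\qquad\Lambda=\frac1n\sum_i\frac{q_i}{M_i}.$$
Put $\sigma=\frac32\epsilon\sqrt k$ and $\bar M=\sqrt{c^2+\sigma^2}$. Since $\gamma\le\epsilon/2$, we have $|\xi_{ij}|\le|\xi'_{ij}|\le\frac32\epsilon$, and so
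$$\tau\gamma\le N_i\le M_i\le\bar M.$$
The flow is
$$\dot w=\frac1n\sum_i\frac{q_iz_i}{M_i},\qquad\dot c=-\frac cn\sum_i\frac{q_im_i}{M_i^2}.\tag{A.1}$$
Because $M_i\ge\tau\gamma$, it exists for all time and keeps $c>0$. With $B$ as in Theorem 4.2, we have $\|\dot w\|\le B\Lambda$. The quantity $E=\|w\|^2+c^2$ satisfies $E(0)=1$ and
$$\dot E=\frac2n\sum_iq_im_i\frac{\|\xi_i'\|^2}{M_i^2}.\tag{A.2}$$
This is an approximate form of the conservation law for scale-invariant models (Arora et al., 2019). Under (3), we have $\langle w^\circ,z_i\rangle\ge r\epsilon$. The perceptron argument (Novikoff, 1962) then gives
$$r\epsilon\int_0^t\Lambda\le\langle w^\circ,w(t)\rangle\le\sqrt{E(t)}.\tag{A.3}$$

## B Proof of Theorem 4.2

Set $K=(9G/r+2)\sqrt k$ and $\alpha=r\tau/(9\sqrt k)$. For a number $m$, set $W=9m\sqrt k/r$ and $\lambda=m\tau\kappa/(2K^2)$. Fix $m$ so large that
$$m\ge\log(24n),\qquad m\tau\kappa\ge2B,\qquad\lambda\ge2B\log\frac K\kappa,$$
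$$\lambda\tau\kappa\Big(\frac\lambda k-B\Big)>B,\qquad\frac{m\tau\kappa}{4\sqrt k}\ge\frac1\kappa\log\frac{2n}\kappa.$$
These conditions involve neither $\epsilon$ nor $h$.

**Step 1: the network fits the FGSM examples.** Let $T_1\le\infty$ be the start of the first iteration that begins with $m_i\ge m$ for all $i$.

Consider times $t<T_1$ up to which $\sqrt E\le W$. Within an iteration, $|\dot m_i|$ is then bounded independently of $h$. For small $h$, some sample therefore has $m_i\le m+1$ at each such time. This gives
$$\Lambda\ge\frac{e^{-m}}{6n\bar M}.\tag{B.1}$$
In (A.2), a summand with $m_i\le2m$ is at most $2m\sigma q_i/M_i$. A summand with $m_i>2m$ is at most $2me^{-2m}\sigma/\bar M$, because $q_im_i\le m_ie^{-m_i}$ and $\|\xi_i'\|/M_i\le\sigma/\bar M\le1$. Using (B.1),
$$\dot E\le4m\sigma\Lambda\,(1+6ne^{-m})\le5m\sigma\Lambda.$$
By (A.3), $E\le1+\frac56W\sqrt E$. Hence $\sqrt E\le1+\frac56W<W$, and by continuity $\sqrt E\le W$ holds up to $T_1$. Combining (A.3) and (B.1),
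$$\int_0^{T_1}\frac{dt}{\bar M}\le\frac C\epsilon.\tag{B.2}$$
Since $\bar M\le W+\sigma$, we obtain $T_1\le C/\epsilon$.

At time $T_1$ the attack has just been recomputed. By Lemma 4.1,
$$\nu_i=\mu_i-\epsilon\sum_{j\in A_i}|w_j|\ge mM_i\ge\nu_*:=m\tau\gamma\ge2B\epsilon.$$
Some sample has $\mu_i\le\Gamma W$, so $c\le G\epsilon W/m$. It follows that
$$\bar M(T_1)\le K\epsilon.\tag{B.3}$$
We also claim that
$$\mu_i(T_1)\ge\alpha\epsilon\|w(T_1)\|\quad\text{for all }i.\tag{B.4}$$
If $A_i$ is empty, then $M_i\ge\epsilon\sqrt k$, so $\mu_i\ge m\epsilon\sqrt k=r\epsilon W/9$. Otherwise, let $j\in A_i$ and let $j^*$ index an entry of $w$ of largest magnitude. Either $j^*\in A_i$, or $|w_j|\ge\theta_{ij}\ge\tau\theta_{ij^*}\ge\tau|w_{j^*}|$. In both cases $\mu_i\ge\epsilon\tau\|w\|_\infty\ge\epsilon\tau\|w\|/\sqrt k$. This proves (B.4).

**Step 2: the stabilizer collapses.** We show that there is an iteration boundary $T\in[T_1,\ T_1+C\epsilon^2+h]$ with
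$$c(T)\le\gamma,\qquad\|w(T)-w(T_1)\|\le\epsilon.\tag{B.5}$$
If $c(T_1)\le\gamma$, take $T=T_1$. Otherwise, let $[T_1,T_2)$ be the longest interval on which
$$c>\gamma,\qquad\|w-w(T_1)\|<\epsilon,\qquad A_i\subseteq A_i(T_1)\ \text{ for all }i.$$
On this interval, both $\nu_i$ and $\mu_i$ are at least $\nu_i(T_1)-B\epsilon\ge\nu_*/2$. So $c$ decreases, the bound (B.3) persists, and
$$-\frac{\dot c}c=\frac1n\sum_i\frac{q_i}{M_i}\,\frac{\nu_i}{M_i^2}\ge\frac{\lambda\Lambda}\epsilon.$$
Integrating gives
$$\int_{T_1}^{T_2}\Lambda\le\frac\epsilon\lambda\log\frac K\kappa\le\frac\epsilon{2B}.\tag{B.6}$$
Thus $w$ moves by at most $\epsilon/2$, and the second condition cannot be the one that fails.

For the third condition, we use the bounds
$$\frac{c^2}{N_i^2}\ge\frac1{2k},\qquad\frac{|\dot\mu_i|}{\mu_i}\le\frac{2B^2\Lambda}{\nu_*}\le\frac{B\Lambda}\epsilon,\qquad\theta_{ij}\ge\frac{\nu_*\tau\gamma}{2K^2\epsilon^2}=\lambda\tau\kappa.$$
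They give
$$\dot\theta_{ij}=\theta_{ij}\Big(\frac{\dot\mu_i}{\mu_i}-\frac{2c\dot c}{N_i^2}\Big)\ge\lambda\tau\kappa\Big(\frac\lambda k-B\Big)\frac\Lambda\epsilon>B\Lambda\ge|\dot w_j|.$$
If $j\notin A_i(T_1)$, then $|w_j|\le\theta_{ij}$ at $T_1$, and hence $|w_j|<\theta_{ij}$ on $(T_1,T_2]$. By Lemma 4.1, the third condition cannot fail either.

Finally, on this interval $\min_i\nu_i\le(G+\sqrt k)\epsilon(W+1)$ and $\tau\kappa\epsilon\le M_i\le K\epsilon$. So $\min_im_i\le C$ and $\Lambda\ge1/(C\epsilon)$. By (B.6), $T_2-T_1\le C\epsilon^2$, and therefore $c(T_2)=\gamma$.

Let $T$ be the first iteration boundary at or after $T_2$. On $[T_2,T)$ the attack is unchanged, and for small $h$ the vector $w$ moves by at most $\epsilon/2$. The margins stay positive, so $c$ keeps decreasing. This proves (B.5).

Write $\mu=\min_i\mu_i$. Since $\mu(T_1)\ge2B\epsilon$, we have $\|w(T_1)\|\ge2\epsilon$. So (B.5) gives $\mu(T)\ge\mu(T_1)/2$ and $\|w(T)\|\le2\|w(T_1)\|$. Together with (B.4),
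$$\mu(T)\ge\max\Big\{\frac{\alpha\epsilon}4\|w(T)\|,\ \frac{\nu_*}2\Big\},\qquad\|w(T)\|\le W+1.\tag{B.7}$$

**Step 3: FGSM never recovers.** Suppose that
$$c\le\gamma\qquad\text{and}\qquad\mu\ge\alpha\epsilon\|w\|/8>0.\tag{B.8}$$
Then $N_i^2\le2k\gamma^2$, and the assumption on $\kappa$ gives
$$\theta_{ij}\ge\frac{\alpha\tau\|w\|}{16k\kappa}=\frac{r\tau^2}{144k^{3/2}\kappa}\|w\|>|w_j|.$$
By Lemma 4.1, FGSM returns the fixed examples $z_i=a_i$ and $\xi_i'=\xi_i+\epsilon\operatorname{sign}\xi_i$.

Run the gradient flow on these fixed examples from time $T$ onwards. We show that (B.8) holds forever along this flow, so that it coincides with FGSM-AT. The argument uses the logarithm of the loss as a smoothed margin, as in Lyu and Li (2020).

Let $\mathcal L$ be the average loss on the fixed examples, and let $U=-\log\mathcal L$, which is nondecreasing. Whenever $c\le\gamma$,
$$M_-:=\epsilon\sqrt k\le M_i\le M_+:=(1+2\kappa)M_-.$$
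From $\ell(x)\le e^{-x}$ and (B.7), we get $U(T)\ge\mu(T)/M_+\ge\kappa^{-1}\log(2n/\kappa)$. Hence $\ell(m_i)\le ne^{-U}\le\kappa$ at all later times. In particular all $m_i$ are positive, so $c$ decreases and stays at most $\gamma$. Moreover,
$$q_i=1-e^{-\ell(m_i)}\ge(1-\kappa)\ell(m_i),\qquad m_i\ge U-\log(2n)\ge(1-\kappa)U,$$
where the second bound uses $e^{-m_i}\le2\ell(m_i)$.

Taking the inner product of $\dot w$ with $w^{\rm std}$ gives $\|\dot w\|\ge\Gamma\Lambda\ge(1-\kappa)\Gamma\mathcal L/M_+$. Therefore
$$\dot U\ge\frac{\|\dot w\|^2}{\mathcal L}\ge(1-\kappa)\frac\Gamma{M_+}\|\dot w\|.$$
With $D(t)=\int_T^t\|\dot w\|$, we conclude that
$$\mu(t)\ge(1-\kappa)M_-U(t)\ge\frac{(1-\kappa)^2}{1+2\kappa}\big(\mu(T)+\Gamma D(t)\big)\ge(1-4\kappa)\big(\mu(T)+\Gamma D(t)\big).\tag{B.9}$$
Now $\Gamma\ge r\epsilon\ge\alpha\epsilon$ and $\|w(t)\|\le\|w(T)\|+D(t)$. So (B.7) and (B.9) imply (B.8) for all $t\ge T$. This proves (i).

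**Step 4: the readout turns in bounded time.** Some sample has $m_i\le\Gamma\|w\|/M_-\le G(W+1+D)$. Since $\Gamma/M_+\ge r/(2\sqrt k)$, it follows that $\dot D\ge\Gamma\Lambda\ge e^{-GD}/C$. Thus $D\ge(W+1)/\kappa$ for $t\ge T+C$. At such times $\|w\|\le(1+\kappa)D$, and (B.9) gives $\mu/\|w\|\ge(1-5\kappa)\Gamma$.

The vector $\Gamma w^{\rm std}$ is the point of least norm in the convex hull of the $a_i$. Hence $\Gamma\langle\hat w,w^{\rm std}\rangle\ge\min_i\langle\hat w,a_i\rangle$, which gives $\|\hat w-w^{\rm std}\|^2\le10\kappa$. ∎

## C Proof of Theorem 3.1

Here $a_i=u_i+b\epsilon v$. Write $w=w_L+w_\perp$ for the decomposition along $L$ and $L^\perp$. By (A1) and compactness, there is $\iota>0$ such that $\min_i\langle\omega,u_i\rangle\le-\iota\|\omega\|$ for all $\omega\in L$.

**Lemma C.1 (The plateau).** *For every $W\ge1$ there is $C$ with the following property. If $\epsilon\le1$ and $E\le W^2$ on $[0,t_1]$, then:*

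*(a) $\|w_L\|\le C(c+\epsilon)$ on $[0,t_1]$;*

*(b) the robust accuracy is at least $R_0$ at every $t\in[C,t_1]$ with $c(t)\ge C\epsilon$.*

*Proof.* (a) Every ratio $M_i/(c+\epsilon)$ lies in $[\tau\kappa/2,\ 2\sqrt k]$. Also $\nu_i=\langle w_L,u_i\rangle+O(\epsilon)$ and $\langle w_\perp,z_i\rangle=O(\epsilon)$. Let $X=\|w_L\|/(c+\epsilon)$. If $X$ is large, some sample has $q_im_i\le-X/C$, while every sample has $q_im_i\le1$. Since the $M_i$ are comparable, (A.1) gives, for $X$ above a constant,
$$\dot c>0,\qquad\frac12\frac d{dt}\|w_L\|^2=\frac1n\sum_iq_im_i+O(1)<0.$$
So $X$, which starts at $0$, never exceeds this constant.

(b) Let $H\ge1$, and consider an interval on which $c\ge H\epsilon$. There $\omega=w_L/c$ is bounded independently of $H$, by (a). We also have $M_i=c(1+O(1/H))$, $m_i=\langle\omega,u_i\rangle+O(1/H)$ and $\epsilon\le W/H$. In the rescaled time $d\varsigma=dt/c^2$, equation (A.1) becomes
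$$\frac{d\omega}{d\varsigma}=-(I+\omega\omega^\top)\nabla\mathcal L_0(\omega)+O(1/H),\qquad\frac{d\log c}{d\varsigma}=O(1).$$
In particular, $d\mathcal L_0(\omega)/d\varsigma\le-\|\nabla\mathcal L_0(\omega)\|^2+O(1/H)$.

Choose a sublevel set $\mathcal U\subset L$ of $\mathcal L_0$, with $\omega^*$ in its interior, on which $\langle\omega,u_i\rangle$ is bounded below by a positive constant for every sample counted in $R_0$. Outside the interior of $\mathcal U$, the norm $\|\nabla\mathcal L_0\|$ is bounded away from zero. Fix $H$ large enough. Then $\omega$ enters $\mathcal U$ within a rescaled time $\varsigma_0=O(1)$, and it stays there while $c\ge H\epsilon$. In $\mathcal U$, the samples counted in $R_0$ are robust, because
$$(\mu_i-\epsilon\|w\|_1)/c=\langle\omega,u_i\rangle+O(1/H)>0.$$

Now let $t\ge C$ with $c(t)\ge C\epsilon$, and take the longest interval ending at $t$ on which $c\ge H\epsilon$. If it starts at time $0$, its rescaled length is at least $t/W^2$. Otherwise it starts with $c=H\epsilon$, and its rescaled length is at least a constant times $\log(C/H)$. For large $C$, both exceed $\varsigma_0$. ∎

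**Lemma C.2 (Length of the plateau).** *There is $C$ such that, for $h\le\epsilon\le1/C$, we have $E\le2$ and $c\ge1/C$ up to time $1/(C\epsilon)$. If $b<b_-$, the same holds up to time $1/(C\epsilon^2)$.*

*Proof.* Fix $\eta\in(0,\frac18)$. If $b<b_-$, also require $16\sqrt{k\eta}\le1-b/b_-$. Let $t_1$ be the first time at which $|E-1|=\eta$ or $\|w_\perp\|^2=1-2\eta$.

Before $t_1$ we have $c^2+\|w_L\|^2\ge\eta$. Lemma C.1(a) therefore gives $c\ge1/C$ for small $\epsilon$. By (A.1) and (A.2),
$$|\dot E|\le C\epsilon^2,\qquad\dot w_\perp=\frac\epsilon n\sum_i\frac{q_i}{M_i}P(bv-s_i)=O(\epsilon).$$
Hence $t_1\ge1/(C\epsilon)$.

Now let $b<b_-$, and consider a time before $t_1$ at which $\|w_\perp\|^2\ge1-3\eta$. Then $\|w_L\|_1\le2\sqrt{k\eta}$ and $\|w_\perp\|_1\ge\frac12$. Before $t_1$ we have $\theta_{ij}=O(\epsilon)$, and $w$ moves by $O(h)$ during an iteration. So Lemma 4.1 gives $\langle s_i,w\rangle\ge\|w\|_1-O(\epsilon)$, and thus
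$$\langle s_i,w_\perp\rangle\ge\|w_\perp\|_1-2\|w_L\|_1-O(\epsilon).$$
By (4), $\langle v,w_\perp\rangle\le\|w_\perp\|_1/b_-$. Therefore
$$\langle bv-s_i,w_\perp\rangle\le-\tfrac12(1-b/b_-)+4\sqrt{k\eta}+O(\epsilon)<0,$$
so $\|w_\perp\|$ decreases. It follows that $\|w_\perp\|^2\le1-3\eta$ up to $t_1$. Only $|E-1|$ can then reach its limit, which takes a time of at least $1/(C\epsilon^2)$. ∎

**Below the window.** Part (i) of the theorem follows from Lemmas C.2 and C.1(b).

**The collapse time.** Let $b>b_-$, and let $w^\circ$ be a unit minimizer in (4). Then
$$\langle w^\circ,a_i\rangle-\epsilon\|w^\circ\|_1=\epsilon\,(b/b_--1)\|w^\circ\|_1,$$
so (3) holds with $r=\min\{1,\ b/b_--1\}$. The direction $\hat p=p/\|p\|$ shows that $\Gamma\ge\beta\|p\|$, and (A1) shows that $\Gamma\le\beta\|v\|$. For small $\kappa$, Theorem 4.2 thus applies with $G=b\|v\|$ and $B=\max_i\|u_i\|+b\|v\|+\sqrt k$. None of $r$, $G$ and $B$ depends on $\epsilon$. This gives $T\le C/\epsilon$ and the claims for $t\ge T$.

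By (B.3) and Lemma C.2, we have $T\ge T_1\ge1/(C\epsilon)$ for small $\epsilon$. By Step 1 and Lemma C.1(b), the robust accuracy on $[0,T]$ can be below $R_0$ only on
$$[0,C]\ \cup\ \{t\le T_1:\ c(t)<C\epsilon\}\ \cup\ [T_1,T].$$
On the middle set $\bar M=O(\epsilon)$, so this set has measure $O(1)$ by (B.2). The last set has length at most $C\epsilon^2+h$.

**The final classifier.** Let $t\ge T+C$, and take $\epsilon$ so small that $\beta\|v\|\le\iota/2$. Theorem 4.2(ii) gives
$$(1-5\kappa)\beta\|p\|\le\min_i\langle\hat w,a_i\rangle\le-\frac\iota2\|\hat w_L\|+\beta\|p\|\langle\hat w,\hat p\rangle.$$
Hence $\|\hat w-\hat p\|\le\sqrt{10\kappa}$ and $\|\hat w_L\|\le10\kappa\beta\|p\|/\iota$. For every $u\in L$ with $\|u\|\le\max_i\|u_i\|$, it follows that
$$\begin{aligned}\langle\hat w,u\pm\beta v\rangle&=\epsilon\big(\pm b\|p\|+O(\sqrt\kappa)\big),\\ \langle\hat w,u+\beta v\rangle-\epsilon\|\hat w\|_1&=\epsilon\big(\|p\|(b-b_+)+O(\sqrt\kappa)\big).\end{aligned}\tag{C.1}$$
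The constants in (C.1) do not depend on $\kappa$. For small $\kappa$, every sample is therefore robust if $b>b_+$, and no sample is robust if $b<b_+$. The first line with the minus sign gives the claim about exchanged patterns. ∎

## D Proofs of the propositions

**Proof of Proposition 5.1.** (a) By duality,
$$\operatorname{dist}_\infty(v,L)=\max\{\langle w,v\rangle:\ w\in L^\perp,\ \|w\|_1\le1\},$$
which is (4). The second claim follows from $\langle p,v\rangle=\|p\|^2$.

(b) Suppose that $p_j\ne0$ for every coordinate $j$ that does not vanish identically on $L^\perp$. Then the $\ell_1$ norm, restricted to $L^\perp$, is linear near $p$. If $b_-=b_+$, the vector $p$ minimizes $\|w\|_1-b_+\langle w,v\rangle$ over $L^\perp$, so
$$P\operatorname{sign}(p)=b_+Pv.\tag{D.1}$$
The supposition holds for almost every $v$. Equation (D.1) confines $Pv$ to finitely many lines, which defines a null set of patterns when $\dim L^\perp\ge2$.

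(c) Since $\operatorname{dist}_\infty(v,L)\le\|v\|_\infty=1$, we have $b_-\ge1$. If all $v_jp_j\ge0$, then $\|p\|_1=\langle p,v\rangle=\|p\|^2$. So $b_+=1$, and hence $b_-=1$.

For the converse, each $p_j$ is an analytic function of $L$ on the connected Grassmannian, and it is nonzero when $L\perp v$. So for almost every $L$, no entry of $p$ vanishes. Almost every $L$ of dimension at most $k-2$ also meets each of the finitely many planes $\operatorname{span}(s,v)$, with $s\in\{\pm1\}^k\setminus\{\pm v\}$, only at $0$. Take such an $L$, suppose that some $v_jp_j<0$, and let $s=\operatorname{sign}(p)$. Then $s\ne v$, and $s\ne-v$ because $\langle p,v\rangle>0$. If $b_-=b_+$, equation (D.1) would put the nonzero vector $s-b_+v$ in $L$, a contradiction. ∎

**Proof of Proposition 7.1.** (a) When $\xi_i=0$, all $\theta_{ij}$ vanish. FGSM then attacks every coarse coordinate with $w_j\ne0$, so $\nu_i=\mu_i-\epsilon\|w\|_1$.

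(b) Let $\mu=y\langle w,\bar x\rangle$, $\nu=y\langle w,\bar x+\bar\delta\rangle>0$, $\xi'=\xi+\tilde\delta$ and $M^2=c^2+\|\xi'\|^2$. Stationarity means that every admissible $\delta'$ satisfies
$$y\langle w,\bar\delta'-\bar\delta\rangle-\frac\nu{M^2}\langle\xi',\tilde\delta'-\tilde\delta\rangle\ge0.$$
The choice $\tilde\delta'=-\xi$ and $\bar\delta'=-(\epsilon-\gamma)\,y\operatorname{sign}(w)$ is admissible. It gives
$$\mu-(\epsilon-\gamma)\|w\|_1\ge\nu c^2/M^2>0.$$

(c) Constants may now depend on $\epsilon$ and $h$. Appendix A applies to every corner attack. Fix $t\ge3$, and split the sum in (A.2) according to whether $m_i\le\log t$. On $[0,t]$ this gives
$$\dot E\le2\sigma\Lambda\log t+2(\log t)/t.$$
With (A.3), we get $E\le1+2\log t+O(\sqrt E\log t)$. So $\sqrt E$ and $\bar M$ are $O(\log t)$ on $[0,t]$, and so is $\int_0^t\Lambda$.

If an iteration starts with a non-robust sample, the best corner for that sample has $\nu_i\le0$. Since $|\dot\nu_i|\le B^2/(\tau\gamma)$ and $M_i\ge\tau\gamma$, its margin $m_i$ stays bounded above throughout the iteration. The iteration therefore adds at least $1/(C\log t)$ to $\int_0^t\Lambda$. Taking $t=Jh$, there are $O(\log^2J)$ such iterations. ∎
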